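# Approximating $k$-Sparse Wasserstein Barycenter With an Exact Outlier Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-sparse Wasserstein barycenter (WB) with outliers summarizes $m$ weighted point sets by $k$ weighted points, after weight $z$ has been discarded from each set. Yang and Ding (2024) gave constant-factor approximations that either discard $2z$ or use $O(k+\hat z)$ support points, where $\hat z$ is $z$ divided by the smallest input weight. We give two deterministic polynomial-time algorithms that discard exactly $z$. The first achieves an absolute constant factor with $O(k)$ support points, for every $m$, $z$, dimension and choice of weights. The second uses at most $k$ points and achieves the factor $O(m)$, so for fixed $m$ it is a constant-factor approximation with no violation. Finally, we show that a constant factor with no violation for unbounded $m$ would give a constant factor for $k$-means with non-uniform hard capacities on a polynomial grid.

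## 1 Introduction

For two weighted point sets $P,Q\subset\mathbb R^d$ of equal total weight, the **Wasserstein distance** is

$$\mathcal W(P,Q)=\min_f\Big(\sum_{p,q}f_{pq}\|p-q\|^2\Big)^{1/2},$$

where $f$ ranges over the transport plans from $P$ to $Q$. A **$k$-sparse WB** of $P_1,\dots,P_m$ is a weighted set of at most $k$ points that minimizes the average squared distance to the $P_j$. Finding one is NP-hard already in the plane [3].

Yang and Ding [20] introduced **$k$-sparse WB with outliers**, in which weight $z$ of every $P_j$ stays unmatched. Put $\hat z=\lceil z/w_{\min}\rceil$, where $w_{\min}$ is the smallest input weight. Their main theorem turns an $\alpha$-approximation for $k$-means into a $(2+\sqrt\alpha)^2$-approximation with $O(k+\hat z)$ support points. When a fixed fraction of the data is noise, this support is linear in the size of an input set. Their second theorem restores $k$-sparsity, using a $\beta$-approximation for $k$-means with outliers, but it doubles the discarded weight.

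**We prove three results.**

- We remove $\hat z$ from the support bound. A constant factor is achievable with $O(k)$ points and exactly $z$ outliers (Theorem 1).
- We achieve the factor $O(m)$ with neither constraint relaxed (Theorem 2). To our knowledge, no polynomial-time constant factor without violation was known even for $m=2$.
- We show that for unbounded $m$ the problem contains $k$-means with non-uniform hard capacities (Theorem 3). We know of no published constant-factor algorithm for that problem without violation.

| | Support | Discarded weight | Factor |
|---|---|---|---|
| [20, Theorem 1] | $O(k+\hat z)$ | $z$ | $(2+\sqrt\alpha)^2$ |
| [20, Theorem 2] | $k$ | $2z$ | $(2+\sqrt\beta)^2$ |
| Theorem 1 | $O(k)$ | $z$ | $O(1)$ |
| Theorem 2 | $k$ | $z$ | $O(m)$ |

**Remark 1.** All hidden constants in our results are absolute. They are not optimized and are much larger than those of [20], so the improvement is asymptotic. We report no experiments.

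### 1.1 Related Works

**Sparse barycenters.** Without outliers, the factor of [20] was improved to $1+4\alpha+\epsilon$ [19] and then to $1+2\alpha+\epsilon$ [7]. Both algorithms match all of the input weight. With outliers, [20] is the closest work.

**Clustering with outliers.** The case $m=1$ is weighted $k$-means with outliers. Krishnaswamy, Li and Sandeep [17] gave the first constant factor for its unweighted version, and Jiang [16] recently obtained $9+\epsilon$. Constrained versions have algorithms whose running time is exponential in $k$ and the number of outliers [15]. Fair $k$-center with outliers is studied in [1].

**Capacitated clustering.** Cohen-Addad and Li [9] describe a constant factor for capacitated $k$-means as a major open problem. Constant factors with $(1+\epsilon)k$ centers are known for several variants in low dimension [6]. Dabas [10] gave a constant factor for capacitated facility location with outliers.

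**Borrowed techniques.** Section 3 uses the round-or-cut method [4] and disjunctive constraints [2]. Our constraints are a coarse form of Li's configuration LP for capacitated $k$-median [18]; see also [11]. We also use the filtering of [5] and net trees [13]. The tuples of Section 4 are a fractional form of fairlets [8]. Mixing two Lagrangian solutions goes back to [14], and Lemma 7 plays the role of the signed penalty comparison in [10]. Lemma 8 is the algorithm of [17], adapted to weights.

## 2 Preliminaries

We treat weighted point sets as finite measures. Thus $S(Y)$ is the weight of $S$ in $Y$, and $Z'\le Z$ is meant pointwise.

**Definition 1.** If $S$ has no more total weight than $Z$, let $D(S,Z)$ be the minimum of $\mathcal W(S,Z')$ over all $Z'\le Z$ with the same total weight as $S$.

A plan from $Z$ into $P$ restricts to any $Z'\le Z$. Hence the triangle inequality for $\mathcal W$ gives

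$$D(S,P)\le D(S,Z)+D(Z,P).\tag{1}$$

**Definition 2 ($k$-sparse WB with $z$ outliers [20]).** Let $P_1,\dots,P_m$ each have total weight $n$, let $0\le z<n$, and put $t=n-z$. Among the sets $S$ of total weight $t$ with at most $k$ support points, minimize

$$\mathtt{Cost}(S)=\frac1m\sum_{j=1}^m D^2(S,P_j).$$

We write $\mathtt{OPT}$ for the optimal value. The quantity $D(S,P_j)$ is denoted $\mathcal W_{-z}(P_j,S)$ in [20].

All input numbers are rationals in binary. Let $V$ be the union of the input supports, let $w_j(p)$ be the weight of $p\in V$ in $P_j$, and let $\mathbb B(v,r)=\{p\in V:\|p-v\|\le r\}$.

**Flows.** A *flow* is a nonnegative vector $x=(x_{jip})$, with $j\in[m]$ and $i,p\in V$, such that $X_i=\sum_p x_{jip}$ does not depend on $j$. Its *weight* is $X(V)$, and its *loads* are the sums $\sum_i x_{jip}$. It is *feasible* if each load is at most $w_j(p)$. Put

$$c_j(x)=\sum_{i,p}x_{jip}\|i-p\|^2,\qquad c(x)=\frac1m\sum_jc_j(x).$$

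The best barycenter on a given subset of $V$ is found by an LP over feasible flows of weight $t$. Let $S^*$ be the best $k$-sparse solution supported in $V$, and put $\Lambda=\mathtt{Cost}(S^*)$. As the value of such an LP, $\Lambda$ has polynomial bit length.

The next two facts are standard.

**Claim 1.** $\Lambda\le2\,\mathtt{OPT}$.

*Proof.* Consider all the input weight matched to one support point. Move that point to a random point of this weighted set. The expected cost is twice the cost at the centroid, and so at most twice the original cost. ∎

**Claim 2.** Given two nonnegative functions on a weighted set, some element of positive weight has both values at most twice the respective averages.

*Proof.* Each bound fails on less than half of the weight. ∎

## 3 Our LP Rounding Algorithm

The difficulty is that outliers create capacities. The barycenter can gain weight in a region only if every $P_j$ has unused weight within reach. We therefore use a relaxation that certifies unused weight for all $j$ at once.

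**The relaxation.** Fix a cost guess $\Gamma\ge0$. Let $\mathcal P_0$ be the set of pairs $(x,y)$ in which $x$ is a feasible flow of weight $t$, $y\in\mathbb R_{\ge0}^V$, and

$$y(V)=k,\qquad x_{jip}\le y_iw_j(p),\qquad c(x)\le\Gamma.\tag{2}$$

For $A\subseteq V$, let $\mathcal P_A$ be the set of $(x,y)\in\mathcal P_0$ for which there are flows $x',x''$ and a number $0\le\pi\le\min\{1,y(A)\}$ with

$$x=x'+x'',\quad X'(A)=0,\quad \sum_ix'_{jip}\le(1-\pi)w_j(p),\quad \sum_ix''_{jip}\le\pi w_j(p).\tag{3}$$

One can read $\pi$ as the probability that the barycenter has a point in $A$.

If $\Gamma\ge\Lambda$, then $\bigcap_A\mathcal P_A$ is nonempty. Indeed, take the flow of $S^*$ and any $y$ of total $k$ that is at least $1$ on the support of $S^*$. Use $\pi=1$ if this support meets $A$, and $\pi=0$ otherwise.

**The rounding algorithm.** Let $(x,y)\in\mathcal P_0$ and $\delta=1/65$. For $v\in V$, let $R(v)$ be the least $r\ge0$ with $y(\mathbb B(v,r))\ge\delta$. The function $R$ is $1$-Lipschitz. Put $N(v)=\mathbb B(v,R(v)/2)$, so that $y(N(v))<\delta$ whenever $R(v)>0$.

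A point $i$ with $X_i>0$ is *heavy* if $R(i)=0$, and *light* otherwise. For light $i$ put

$$\kappa_i=\frac{y_i}{X_i},\qquad \gamma_i=\frac1{mX_i}\sum_{j,p}x_{jip}\|i-p\|^2 .$$

The algorithm has four steps.

**(1) Choose anchors.** Each heavy point $a$ is an *anchor* with *cluster* $K_a=\{a\}$. Write $N'(v)$ for the set of light points of $N(v)$ that are not yet in a cluster. While unclustered light points remain, do the following.

- Take an unclustered light point $v$ maximizing $X(N'(v))$.
- Choose $a\in N'(v)$ by Claim 2, applied to $\kappa$ and $\gamma$ with weights $X$.
- Make $a$ an anchor with cluster $K_a=N'(v)\cup N'(a)$.

Put $\mu_a=X(K_a)$. The *private ball* of a light anchor $a$ is $\mathbb B(a,R(a)/5)$.

**(2) Build a tree.** Scan $V$ by nondecreasing $R$, and keep $h$ if $\mathbb B(h,R(h))$ is disjoint from the balls of the points kept earlier. The kept set $H$ has $|H|\le k/\delta$. Each $v\in V$ has some $h(v)\in H$ within distance $2R(v)$.

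For integers $s$, let $H_s=H$ as long as $2^s$ is below all distances between distinct points of $V$. After that, let $H_s$ be a maximal subset of $H_{s-1}$ with pairwise distances above $2^s$.

The *nodes* are the pairs $(h,s)$ with $h\in H_s$, and $s$ is the *level*. The parent of $(h,s-1)$ is $(h',s)$, where $h'$ is a nearest point of $H_s$ to $h$. Each $h\in H$ thus has an ancestor $\phi_s(h)\in H_s$ within distance $2^{s+1}$. Define

$$T_{h,s}=\{v\in V:R(v)\le2^s,\ \phi_s(h(v))=h\}\subseteq\mathbb B(h,2^{s+2}).\tag{4}$$

For fixed $s$, these sets partition $\{v:R(v)\le2^s\}$. Each is contained in the set of its parent. Let $K_{h,s}$ be the union of the clusters of the anchors in $T_{h,s}$. A light anchor $a$ has level $s_a=\lceil\log_2R(a)\rceil$, and it *sits* at the node of that level whose set $T$ contains it.

**(3) Form groups.** A node $(h,s)$ is *crowded* if another point of $H_s$ lies within distance $2^{s+3}$ of $h$. A *chain* is either a single crowded node or a maximal run of consecutive uncrowded nodes with the same $h$.

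Sort the light anchors sitting in each chain by level, and cut the list into consecutive *groups*. A group $G$ ends as soon as the union $K_G$ of its clusters has $y(K_G)\ge2\delta$, or when the list ends.

If $(x,y)\notin\mathcal P_{K_G}$ for some group $G$, report this set and stop. Otherwise fix a solution of (3) with $A=K_G$ for each group, and put $\bar X^G=X'/(1-\pi)$. Lemma 1 will show that $\pi\le1/2$.

**(4) Open at most two anchors per group.** Each heavy point keeps its weight, $S_a=X_a$.

Now let $G$ be a group in a chain of $h$, with lowest level $s^-$ and highest level $s^+$. Put $M=X(K_G)$ and $K^-=K_{h,s^-}\setminus K_G$. Let $\tau$ be the point of $[0,M]$ nearest to $\bar X^G(K^-)-X(K^-)$.

Lay the anchors of $G$ in order along $[0,M]$, giving each $a$ a segment of length $\mu_a$. For each of the intervals $J=[0,\tau]$ and $J=[\tau,M]$ that has positive length, choose an anchor by Claim 2. Here the functions are $\kappa$ and $\gamma$, and an anchor is weighted by its overlap with the *upper half* of $J$. Add $|J|$ to the weight $S_a$ of the chosen anchor.

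Return $S$. Its total weight is $t$.

**Theorem 1.** There is a deterministic polynomial-time algorithm that returns a set $S$ of total weight $n-z$ with

$$|\mathtt{supp}(S)|\le2340\,k\qquad\text{and}\qquad\mathtt{Cost}(S)\le O(1)\cdot\mathtt{OPT}.$$

The proof uses six lemmas. Lemmas 1 and 2 bound the support and the weights. Lemma 3 bounds the weight that a subtree gains in the rounding, and Lemma 4 shows that every $P_j$ can accommodate this gain. Lemmas 5 and 6 build the transport plans. From Lemma 2 on, we assume that Step (3) does not stop.

**Lemma 1.** The private balls are pairwise disjoint. For every anchor $a$ and every $i\in K_a$,

$$\|i-a\|\le2R(a),\qquad R(a)/3\le R(i)\le3R(a).$$

Every light anchor satisfies $\kappa_a\mu_a\le4y(K_a)$ and $\gamma_a\mu_a\le4\sum_{i\in K_a}\gamma_iX_i$. Every group satisfies $y(K_G)\le4\delta$.

*Proof.* Let the light anchor $a'$ be chosen after $a$, at distance $\ell$ from it. Since $a'\notin N(a)$, we have $R(a)<2\ell$ and hence $R(a')<3\ell$. So the two private balls are disjoint.

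On $N(v)$, the function $R$ lies between $R(v)/2$ and $3R(v)/2$. The same holds with $a$ in place of $v$, and the displayed bounds follow. They are trivial for heavy anchors.

The choice of $v$ gives $\mu_a\le2X(N'(v))$, so Claim 2 yields the bounds on $\kappa_a\mu_a$ and $\gamma_a\mu_a$. Finally, each light cluster has $y(K_a)\le2\delta$, so each group has $y(K_G)\le4\delta$. ∎

**Lemma 2.** We have $|\mathtt{supp}(S)|\le2340k$. Every light anchor satisfies $\kappa_aS_a\le1-\delta$, and $\sum_{a\text{ light}}\gamma_aS_a\le16c(x)$.

*Proof.* Suppose $(h,s)$ is crowded and $h\in H_{s+4}$. Then $h$ has a neighbor in $H_s\setminus H_{s+4}$ within distance $2^{s+3}$. Different such $h$ are more than $2^{s+4}$ apart, so they have different neighbors. Hence level $s$ has at most $2(|H_s|-|H_{s+4}|)$ crowded nodes.

Summing over $s$ gives at most $8|H|$ crowded nodes, and so at most $17|H|$ chains. There are therefore at most $17k/\delta+k/(2\delta)$ groups, and at most $k/\delta$ heavy points. The support has size at most $36k/\delta=2340k$.

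View $\kappa$ as a step function on $[0,M]$. The anchor $a$ chosen for $J$ has $\kappa_a|J|\le4\int_J\kappa$. By Lemma 1,

$$\sum_{a\in G}\kappa_aS_a\le4\sum_{a\in G}\kappa_a\mu_a\le16y(K_G)\le64\delta=1-\delta .$$

The same computation for $\gamma$, summed over all groups, gives the last bound. ∎

A node $(h,s)$ *splits* a group if $T_{h,s}$ contains some but not all of its anchors.

**Lemma 3.** A group $G$ in a chain of $h$ is split exactly by the nodes $(h,s)$ with $s^-\le s<s^+$. These nodes are uncrowded and split no other group. For $s^-<s<s^+$, the anchors in $T_{h,s}\setminus T_{h,s-1}$ are the anchors of $G$ of level $s$. Each node that splits $G$ satisfies

$$S(T_{h,s})\le X(K_{h,s})+\big|X(K_{h,s})-\bar X^G(K_{h,s})\big|.$$

*Proof.* For $s^-\le s\le s^+$, all anchors of $G$ of level at most $s$ lie in $T_{h,s}$. Its anchors of higher level lie in no set of level $s$. Since the sets are nested, the first statement follows.

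A chain with more than one level is uncrowded. The ranges $[s^-,s^+)$ of the groups in one chain are disjoint, because the groups are consecutive. This gives the second statement.

An uncrowded node $(h,s-1)$ is the only child of $(h,s)$. So the anchors in $T_{h,s}\setminus T_{h,s-1}$ are those sitting at $(h,s)$, and they belong to $G$ when $s^-<s<s^+$.

For the inequality, let $M_s$ and $\hat M_s$ be the sums of $\mu_a$ and of $S_a$ over the anchors of $G$ of level at most $s$. Step (4) preserves the weight of each group and of each heavy point, so

$$S(T_{h,s})-X(K_{h,s})=\hat M_s-M_s .$$

We have $K_{h,s}\setminus K_G=K^-$ and $\bar X^G(K_G)=0$. Since $M_s\in[0,M]$, the choice of $\tau$ gives

$$\big|X(K_{h,s})-\bar X^G(K_{h,s})\big|=\big|M_s-(\bar X^G(K^-)-X(K^-))\big|\ge|M_s-\tau| .$$

It remains to show that $\hat M_s\le M_s+|M_s-\tau|$. If an anchor was chosen for $[\tau,M]$ and has level at most $s$, then $M_s\ge(\tau+M)/2$, and so $\hat M_s\le M\le2M_s-\tau$. Otherwise $\hat M_s\le\tau$. Both cases give the bound. ∎

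Now fix $j$. The *spare weight* at $p$ is $u(p)=w_j(p)-\sum_ix_{jip}$, and the *supply* is the measure $Z_j=X+u$. The flow $x$ shows that

$$D^2(Z_j,P_j)\le c_j(x).\tag{5}$$

By (1), it suffices to transport $S$ into $Z_j$.

For $Y\subseteq V$, let $Y^r$ be the set of points of $V$ within distance $r$ of $Y$. Let $L(Y,r)$ be the sum of $x_{jip}$ over the pairs $(i,p)$ that have $\|i-p\|>r$ and at least one endpoint in $Y^r$.

**Lemma 4.** For every group $G$, every $Y\subseteq V$ and every $r>0$,

$$X(Y)+|X(Y)-\bar X^G(Y)|\le Z_j(Y^{2r})+3L(Y,r).$$

*Proof.* We have $\pi\le y(K_G)\le1/2$. Consider the two flows

$$\bar x=\frac{x'}{1-\pi},\qquad 2x-\bar x=\frac{1-2\pi}{1-\pi}\,x'+2x'' .$$

By (3), both are feasible and both are at most $2x$. So each places weight at most $w_j(Y^r)+2L(Y,r)$ on $Y$. The larger of these two weights is the left-hand side of the lemma.

The weight $w_j$ on $Y^r$ is spare, or is matched by $x$ to $Y^{2r}$, or is counted in $L(Y,r)$. Hence $w_j(Y^r)\le Z_j(Y^{2r})+L(Y,r)$. ∎

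We regard $S_a$ as the demand of anchor $a$, and meet the demands in two phases.

**Phase I.** Each heavy point $a$ uses its own supply $X_a$, at no cost. Each light anchor $a$ requests $(S_a/X_a)x_{jap}$ from every point $p$ of its private ball. It receives the smaller of this request and $u(p)$, taken from the spare weight.

Let $e_a\le S_a$ be the demand of $a$ that remains. Put

$$\hat c_j=\sum_{a\text{ light}}\frac{S_a}{X_a}\sum_px_{jap}\|a-p\|^2 .$$

**Lemma 5.** Phase I costs at most $\hat c_j$, and $\sum_{a\text{ light}}e_a4^{s_a}\le100(\hat c_j+c_j(x))$.

*Proof.* The private balls are disjoint, so no spare weight is used twice. The first bound is then immediate.

Let $p$ lie in the private ball of $a$. By (2) and Lemma 2, the request at $p$ is at most $\kappa_aS_aw_j(p)\le(1-\delta)w_j(p)$. By (2) again, $\sum_{i\in N(a)}x_{jip}\le\delta w_j(p)$. So the request exceeds $u(p)$ by at most $\sum_{i\notin N(a)}x_{jip}$. Consequently

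$$e_a\le\frac{S_a}{X_a}\sum_{p:\,\|a-p\|>R(a)/5}x_{jap}\;+\sum_{p:\,\|a-p\|\le R(a)/5}\ \sum_{i\notin N(a)}x_{jip}.$$

Every pair on the right has length more than $R(a)/5$. Multiply by $R(a)^2/25$ and sum over $a$. By the disjointness of the private balls, the result is at most $\hat c_j+c_j(x)$. Finally, $4^{s_a}\le4R(a)^2$. ∎

**Phase II.** A node $(h,s)$ *owns* three things: the demand of the anchors in $T_{h,s}$, the supply $X$ on $K_{h,s}$, and the spare weight on $T_{h,s}$. Whatever a node owns is also owned by its parent, and by no other node of its own level.

Process the nodes by increasing level, starting from the lowest level of a light anchor. At each node, match its unmet demand with its unused supply until one of the two runs out. Let $\Delta_{h,s}$ be its unmet demand afterwards.

**Lemma 6.** Phase II meets all remaining demand, at cost $O(\hat c_j+c_j(x))$.

*Proof.* Suppose $\Delta_{h,s}>0$. Then the supply $X$ on the light clusters owned by $(h,s)$ has been used up, in Phase II, by anchors of $T_{h,s}$. Thus

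$$\Delta_{h,s}\le\sum_{a\in T_{h,s}\text{ light}}(e_a-\mu_a).\tag{6}$$

A whole group contributes at most zero to this sum. Hence $\Delta_{h,s}=0$ unless the node splits a group. In particular, all demand is met once the highest level of an anchor has been processed.

By (4) and Lemma 1, everything owned by $(h,s)$ lies within distance $2^{s+3}$ of $h$. Demand matched at level $s$ either belongs to an anchor of level $s$ or was unmet at level $s-1$. So Phase II costs

$$O\Big(\sum_{a\text{ light}}e_a4^{s_a}+\sum_{(h,s)}\Delta_{h,s}4^s\Big).\tag{7}$$

Lemma 5 bounds the first sum. We bound the second in three steps.

*Reduction to quiet nodes.* Fix a group $G$ and consider the nodes $(h,s)$ that split it. Let $E_s$ be the sum of $e_a$ over its anchors of level $s$. By (6) and Lemma 3,

$$\Delta_{h,s^-}\le E_{s^-},\qquad \Delta_{h,s}\le\Delta_{h,s-1}+E_s\quad(s^-<s<s^+).\tag{8}$$

Call such a node *quiet* if no anchor of $G$ with $S_a>0$ has its level in $\{s-3,\dots,s\}$. At most eight of the nodes splitting $G$ are not quiet. From any of them, at most eight applications of (8) reach a quiet node or end the recursion. Therefore

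$$\sum_{s^-\le s<s^+}\Delta_{h,s}4^s=O\Big(\sum_sE_s4^s+\sum_{(h,s)\text{ quiet}}\Delta_{h,s}4^s\Big).\tag{9}$$

*The bound at a quiet node.* Let $(h,s)$ be quiet with $\Delta_{h,s}>0$. By (8), some anchor of $G$ with $S_a>0$ has level at most $s$, and hence at most $s-4$. So $(h,s-4)$ also splits $G$. Put $r=2^{s-4}$ and $Y=K_{h,s-4}$. Lemmas 3 and 4 give

$$S(T_{h,s})=S(T_{h,s-4})\le Z_j(Y^{2r})+3L(Y,r).\tag{10}$$

Take $v\in Y^{2r}$. By (4) and Lemma 1, $R(v)\le5r$ and $\|v-h\|\le8r$. Let $b$ be $v$ itself, or an anchor whose cluster or private ball contains $v$. In each case $R(b)\le3R(v)$ and $\|b-v\|\le2R(b)$. Hence

$$R(b)\le15r<2^s,\qquad\|b-h\|\le38r .$$

So $b$ lies in some $T_{h',s}$, and (4) gives $\|h-h'\|\le102r<2^{s+3}$. Since $(h,s)$ is uncrowded, $h'=h$.

It follows that $Y^{2r}\subseteq T_{h,s}$ and that $(h,s)$ owns all supply located in $Y^{2r}$. Moreover, only anchors of $T_{h,s}$ have used this supply so far, in either phase. It is exhausted, because $\Delta_{h,s}>0$. Now (10) yields

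$$\Delta_{h,s}\le S(T_{h,s})-Z_j(Y^{2r})\le3L(Y,r).$$

*Summation.* A pair $(i,p)$ counted in this bound has an endpoint in $T_{h,s}$ and satisfies $2^s<16\|i-p\|$. The sets of one level are disjoint, so the pair is counted at most twice per level, over all groups. A geometric series gives

$$\sum_{(h,s)\text{ quiet}}\Delta_{h,s}4^s=O(c_j(x)).$$

Together with (7), (9) and Lemma 5, this proves the lemma. ∎

**Proof of Theorem 1.** Suppose the rounding does not stop in Step (3). Lemmas 5 and 6, with (1) and (5), give $D^2(S,P_j)=O(\hat c_j+c_j(x))$ for every $j$. By Lemma 2, the average of the $\hat c_j$ is at most $16c(x)$. Hence $\mathtt{Cost}(S)=O(\Gamma)$, and the support bound is in Lemma 2.

It remains to find a point on which the rounding succeeds. Each $\mathcal P_A$ is the projection of a polytope with a description of polynomial size. So $\mathcal P=\bigcap_A\mathcal P_A$ is defined by inequalities of polynomial bit length. Given a separation oracle for such a polytope, the ellipsoid method finds a point in it, or proves it empty, in oracle-polynomial time [12, Section 6.4].

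We answer its queries as follows. A query outside $\mathcal P_0$ is separated directly. For a query in $\mathcal P_0$, we run the rounding. If the rounding reports a set $A$, a Farkas certificate for (3) gives an inequality that is valid for $\mathcal P_A$ and violated by the query. If it succeeds, we stop. It succeeds on every point of $\mathcal P$, so we obtain a solution whenever $\Gamma\ge\Lambda$.

We try $\Gamma=0$ and then, in increasing order, the polynomially many powers of two in the possible range of $\Lambda$. The first success has $\Gamma\le2\Lambda\le4\,\mathtt{OPT}$. ∎

**Running time.** Each query solves $O(k)$ linear programs with $O(m|V|^2)$ variables. Only polynomially many levels of the tree are relevant. The two phases occur only in the analysis.

## 4 Improvement for Few Distributions

Theorem 1 still exceeds the support bound by a constant factor. This raises a question.

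> *Can the support bound and the outlier budget both be kept exactly?*

They can, at a price linear in $m$. We reduce the problem to the clustering of a single weighted set.

A *tuple* is $b=(i,p_1,\dots,p_m)\in V^{m+1}$, and its cost is $c(b)=\frac1m\sum_j\|i-p_j\|^2$. A *packing* gives the tuples weights $Q(b)\ge0$ such that $\sum_{b:\,p_j=p}Q(b)\le w_j(p)$ for all $j$ and $p$.

A packing induces a feasible flow of the same weight and cost. Conversely, a feasible flow gives a packing with at most $m|V|^2$ tuples. For each $i$, lay each of the $m$ vectors $(x_{jip})_p$ along $[0,X_i]$, and take the common refinement.

The algorithm has two steps.

**(1) Compute packings.** For $\lambda>0$, find a vertex of the polytope of feasible flows that maximizes $\lambda X(V)-c(x)$. Its packing $Q_\lambda$ maximizes $\sum_bQ(b)(\lambda-c(b))$ over all packings. The *candidates* are the packings $(1-a)Q_\lambda+aQ_{2\lambda}$. Here $\lambda$ is a power of two, and $a\le1$ is zero or a power of two. Their ranges are given in the proof of Theorem 2.

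**(2) Cluster the tuples.** For each candidate $Q$, make every tuple $b$ a client of weight $Q(b)$ at $(i,\sqrt{c(b)})\in\mathbb R^{d+1}$. Take $V\times\{0\}$ as the set of sites, and run the algorithm of Lemma 8 below. Solve the fixed-support LP on each set of sites found, and return the best barycenter.

**Theorem 2.** There is a deterministic algorithm that returns a set $S$ of total weight $n-z$ with

$$|\mathtt{supp}(S)|\le k\qquad\text{and}\qquad\mathtt{Cost}(S)\le O(m)\cdot\mathtt{OPT}.$$

Its running time is polynomial in the input size, also when $m$ is part of the input.

The packing $Q_\lambda$ ignores sparsity, so it may combine the points quite differently from $S^*$. Lemma 7 shows that it nevertheless keeps enough weight near $C^*=\mathtt{supp}(S^*)$. Define

$$\eta(b)=\max\Big\{c(b),\ \frac1m\min_j\mathtt{dist}(p_j,C^*)^2\Big\}.$$

**Lemma 7.** For every $\lambda>0$, we have $\sum_bQ_\lambda(b)\,(\lambda-\eta(b))^+\ge\lambda t-2\Lambda$.

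*Proof.* Let $\psi_{jp}\ge0$ be an optimal dual solution of the packing LP. Then

$$\sum_j\psi_{jp_j}\ge\lambda-c(b)$$

for every tuple, with equality on the support of $Q_\lambda$. Also, $Q_\lambda$ uses all of $w_j(p)$ whenever $\psi_{jp}>0$. Put

$$\theta(p)=\Big(1-\frac{\mathtt{dist}(p,C^*)^2}{m\lambda}\Big)^+,\qquad\Psi=\sum_{j,p}w_j(p)\psi_{jp}\theta(p).$$

Consider a tuple $b$ in the packing of $S^*$. Its first entry is in $C^*$, so $\theta(p_j)\ge1-c(b)/\lambda$ for all $j$. If $c(b)\le\lambda$, then

$$\sum_j\psi_{jp_j}\theta(p_j)\ge(\lambda-c(b))(1-c(b)/\lambda)\ge\lambda-2c(b).$$

If $c(b)>\lambda$, the sum is still at least $\lambda-2c(b)$, because it is nonnegative. Summing over this packing gives $\Psi\ge\lambda t-2\Lambda$.

On the other hand, complementary slackness gives

$$\Psi=\sum_bQ_\lambda(b)\sum_j\psi_{jp_j}\theta(p_j)\le\sum_bQ_\lambda(b)(\lambda-c(b))\max_j\theta(p_j).$$

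On the support of $Q_\lambda$ we have $0\le\lambda-c(b)\le\lambda$. There,

$$(\lambda-c(b))\max_j\theta(p_j)\le\min\{\lambda-c(b),\ \lambda\max_j\theta(p_j)\}=(\lambda-\eta(b))^+ .\qquad∎$$

**Lemma 8.** Let weighted clients and a finite set of sites lie in a metric space. A client may be served in part, at its squared distance per unit of weight. Suppose we are given $U>0$ such that at most $k$ sites can serve weight $t$ at cost at most $U$. Then in deterministic polynomial time we can find at most $k$ sites that serve weight $t$ at cost $O(U)$.

For unit weights this is the result of [17]. We need arbitrary rational weights, so Appendix A gives a proof.

**Proof of Theorem 2.** We have $\Lambda=0$ exactly when the $k$ largest values of $\min_jw_j(p)$ sum to at least $t$. This case is solved directly, so assume $\Lambda>0$.

Restrict $Q_\lambda$ to the tuples with $\eta(b)<\lambda$. Let $t_\lambda$ be the weight of this restriction, and let $F_\lambda\ge0$ be its total $\eta$-cost. Lemma 7 says that

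$$F_\lambda\le2\Lambda+\lambda(t_\lambda-t).\tag{11}$$

The flow polytope does not depend on $\lambda$. Hence the weights of $Q_\lambda$ have a common denominator of polynomial bit length, uniformly in $\lambda$. We can therefore compute a polynomially bounded integer $B$ such that

- $2^{-B}\le\Lambda\le2^B$ and $n\le2^B$;
- $t-t_\lambda\ge2^{-B}$ whenever $t_\lambda<t$.

Step (1) uses $2^{-2B}\le\lambda\le2^{2B+2}$, with $a=0$ or $2^{-2B}\le a\le1$.

We claim that some candidate contains weight $t$ of total $\eta$-cost at most $10\Lambda$. If $t_\lambda\ge t$ for the smallest $\lambda$, then (11) gives $F_\lambda\le3\Lambda$, and $a=0$ works. Otherwise, note that (11) forces $t_\lambda\ge t$ for the largest $\lambda$. So some $\lambda$ has $t_\lambda<t\le t_{2\lambda}$.

Put $a^*=(t-t_\lambda)/(t_{2\lambda}-t_\lambda)\in[2^{-2B},1]$, and let $a$ be the least power of two with $a\ge a^*$. The corresponding mixture of the two restrictions has weight at least $t$. By (11), its $\eta$-cost is at most

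$$2\Lambda+2a\lambda(t_{2\lambda}-t)\le2\Lambda+4\lambda(t-t_\lambda)\le10\Lambda .$$

This proves the claim.

Every tuple satisfies $\|i-p_j\|^2\le m\,c(b)$ for all $j$, and so $\mathtt{dist}(i,C^*)\le2\sqrt{m\,\eta(b)}$. Its client is therefore at squared distance at most $(4m+1)\eta(b)$ from $C^*\times\{0\}$.

Thus Lemma 8 applies to one candidate whenever $U\ge10(4m+1)\Lambda$. Trying polynomially many powers of two for $U$, we find at most $k$ sites that serve weight $t$ of this candidate at cost $O(m\Lambda)$.

If the site $v$ serves the tuple $b$, match $p_1,\dots,p_m$ to $v$. The cost per unit of weight is

$$\frac1m\sum_j\|v-p_j\|^2\le2\big(\|v-i\|^2+c(b)\big),$$

which is twice the cost of the client. A candidate is a packing, so this gives a feasible flow of weight $t$ on at most $k$ points. Claim 1 completes the proof. ∎

## 5 Relation to Capacitated $k$-Means

In *capacitated $k$-means* we are given $t$ unit clients and a set of distinct sites with integer capacities. We must open at most $k$ sites, each at most once, and assign all clients within the capacities. The goal is to minimize the sum of squared distances. We consider feasible instances in the grid $\{0,\dots,\Theta\}^d$.

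**Theorem 3.** Suppose $k$-sparse WB with outliers has a polynomial-time $\rho$-approximation without violation, where the constant $\rho$ does not depend on $m$. Then capacitated $k$-means has a $4\rho$-approximation in time polynomial in the input size and $\Theta$.

*Proof.* The capacitated optimum $O^*$ is at most $\Phi=td\Theta^2$. Let $n$ be the total capacity, and put $z=n-t$ and $m=1+\lceil16\rho\Phi\rceil$.

Let each of $P_1,\dots,P_{m-1}$ consist of the sites, weighted by their capacities. Let $P_m$ consist of the clients and one *far point* of weight $z$, at distance at least $\sqrt{8\rho\Phi}$ from every site.

The site loads of an optimal capacitated solution form a barycenter of cost at most $O^*/m$. So the algorithm returns a set $S$ with

$$(m-1)D^2(S,P_1)+D^2(S,P_m)\le\rho O^*.$$

Let $C$ contain one nearest site for each support point of $S$, and let $Z\le P_1$ attain $D(S,P_1)$. A site outside $C$ is at distance at least $1/2$ from the support of $S$. Hence $Z$ has weight at most $4\rho\Phi/(m-1)\le1/4$ outside $C$.

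By (1), $D^2(Z,P_m)\le2\rho O^*$. An optimal plan for this distance therefore sends weight at most $1/4$ to the far point.

Deleting these two parts of the plan leaves a fractional assignment of client weight at least $t-1/2$ to $C$. It respects the capacities and costs at most $2\rho O^*$. By flow integrality, it is a convex combination of integral partial assignments. Those that serve all $t$ clients have total coefficient at least $1/2$, so one of them costs at most $4\rho O^*$. A minimum-cost flow to $C$ finds an assignment at least as good. ∎

## 6 Conclusions

A constant-factor barycenter with exactly $z$ outliers can be computed with $O(k)$ support points, and with $k$ points when $m$ is fixed. We did not obtain a constant factor with $k$ points for unbounded $m$. By Theorem 3, this would also give a constant factor for capacitated $k$-means on a polynomial grid. A natural intermediate goal is a support of size $(1+\epsilon)k$.

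## References

1. A. Arutyunova, I. Fast, A. Hennes, C. Krollmann, D. R. Schmidt, M. Schmidt. Exact ratio preservation via outliers for fair $k$-center clustering. arXiv:2607.05342, 2026.
2. E. Balas. Disjunctive programming. *Annals of Discrete Mathematics* 5, 1979.
3. S. Borgwardt, S. Patterson. On the computational complexity of finding a sparse Wasserstein barycenter. *J. Comb. Optim.* 41, 2021.
4. R. Carr, L. Fleischer, V. Leung, C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. SODA 2000.
5. M. Charikar, S. Guha, É. Tardos, D. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. *JCSS* 65, 2002.
6. K. Cheng, G. Mo, H. Ding. Constant-factor approximation for capacitated clustering in low dimension with $(1+\epsilon)k$ centers. arXiv:2610.40625, 2026.
7. K. Cheng, G. Mo, S. Song, H. Ding. A $(3+\epsilon)$-approximation for fair $k$-means and a matching lower bound. arXiv:2609.07974, 2026.
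8. F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. NIPS 2017.
9. V. Cohen-Addad, J. Li. On the fixed-parameter tractability of capacitated clustering. ICALP 2019.
10. R. Dabas. A constant-factor approximation for capacitated facility location with outliers. arXiv:2611.04094, 2026.
11. H. Dai, S. Li. Simpler algorithms for capacitated $k$-median with $(1+\epsilon)$-violations using new inequalities. arXiv:2610.23348, 2026.
12. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
13. S. Har-Peled, M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.* 35, 2006.
14. K. Jain, V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *JACM* 48, 2001.
15. R. Jaiswal, A. Kumar. Clustering what matters in constrained settings. arXiv:2305.00175, 2023.
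16. T. Jiang. A combinatorial $(9+\epsilon)$-approximation for $k$-means with outliers. arXiv:2612.26117, 2026.
17. R. Krishnaswamy, S. Li, S. Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. STOC 2018.
18. S. Li. Approximating capacitated $k$-median with $(1+\epsilon)k$ open facilities. SODA 2016.
19. S. Song, G. Mo, Q. Yang, H. Ding. Relax and merge: a simple yet effective framework for solving fair $k$-means and $k$-sparse Wasserstein barycenter problems. arXiv:2411.01115, 2024.
20. Q. Yang, H. Ding. Approximate algorithms for $k$-sparse Wasserstein barycenter with outliers. arXiv:2404.13401, 2024.

## A Omitted Proof for Theorem 2

### A.1 The Proof of Lemma 8

We follow the iterative rounding of [17]. Notation is local to this appendix. Client $q$ has weight $w_q$ and distance $\ell_{iq}$ from site $i$, and balls are sets of clients. Put $U'=7U$.

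**Preprocessing.** Given weights $w'\le w$, call a pair $(i,q)$ *allowed* if

$$w'(\mathbb B(q,\ell_{iq}/5))\,\ell_{iq}^2\le U'.$$

We list polynomially many choices of $w'$. For one of them, at most $k$ sites serve weight $t$ through allowed pairs at cost at most $U'$.

Take a solution $C$ of cost at most $U$ that serves the weight nearest to $C$, and put $r_q=\mathtt{dist}(q,C)$. If all its pairs are allowed for $w'=w$, we are done. Otherwise some served client $q$, with $r=r_q>0$, has $w(\mathbb B(q,r/5))>7U/r^2$. Scale the weights in this ball to total $4U/r^2$, and set the other weights in $\mathbb B(q,r/2)$ to zero. This defines $w'$, and there are polynomially many choices of $(q,r)$.

Keep serving the clients $q'$ with $r_{q'}<r/2$, whose weights are unchanged. For such a client, all of $\mathbb B(q',r_{q'}/5)$ is closer to $C$ than $q$ is. So this ball was fully served, at distance at least $4r_{q'}/5$, and the pair of $q'$ is allowed.

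The rest of the served weight is at most $4U/r^2$. Replace it by weight from $\mathbb B(q,r/5)$. Each client $q'$ there has $r_{q'}\le6r/5$ and $\mathbb B(q',r_{q'}/5)\subseteq\mathbb B(q,r/2)$. Hence its pair is allowed, and the added cost is at most $6U$.

We try every listed choice and continue with the correct one, which we again call $w$.

**The initial LP.** Find $y_i\in[0,1]$ and $0\le f_{iq}\le y_i$, with $f$ supported on allowed pairs, such that

$$\sum_iy_i\le k,\qquad\sum_if_{iq}\le1,\qquad\sum_{i,q}w_qf_{iq}\ge t,$$

$$\sum_{i,q}w_qf_{iq}\ell_{iq}^2\le U',\qquad\sum_qw_qf_{iq}\ell_{iq}^2\le U'y_i .$$

The solution constructed above shows that this system is feasible.

For each site with $y_i>0$, wrap half-open intervals of lengths $f_{iq}$ consecutively around a circle of length $y_i$, in decreasing order of the *value* $w_q\ell_{iq}^2$. The endpoints cut the circle into arcs. Replace the site by one copy per arc, with $y$ equal to the length of the arc.

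Let $F_q$ be the set of copies covered by the intervals of $q$, so that $y(F_q)=\sum_if_{iq}$. The first interval covering a copy has value at most $U'$, because its pair is allowed. Each later one has value at most the average over the preceding turn. So every copy $i$ satisfies

$$\sum_{q:\,i\in F_q}w_q\ell_{iq}^2\le2U'.\tag{12}$$

**Iterative rounding.** Round each positive $\ell_{iq}$ up to a power of two $\hat\ell_{iq}$, and keep zero distances at zero. For nonempty $F_q$, put

$$\rho_q=\max_{i\in F_q}\hat\ell_{iq},\qquad B_q=\{i\in F_q:\hat\ell_{iq}<\rho_q\}.$$

Every client is *partial* or *full*, and initially all are partial. We also keep a family $\mathcal D$ of disjoint sets of copies, each with a radius. It is initially empty. Define

$$g_q(y)=\begin{cases}\sum_{i\in F_q}y_i\hat\ell_{iq}^2&\text{if $q$ is partial,}\\[2pt] \sum_{i\in B_q}y_i\hat\ell_{iq}^2+(1-y(B_q))\rho_q^2&\text{if $q$ is full.}\end{cases}$$

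The auxiliary LP minimizes $\sum_qw_qg_q(y)$ under three kinds of constraints:

- **(a)** $0\le y_i\le1$, $\ \sum_iy_i\le k$, and $y(F)=1$ for all $F\in\mathcal D$;
- **(b)** $\sum_{q\text{ full}}w_q+\sum_{q\text{ partial}}w_q\,y(F_q)\ge t$;
- **(c)** $y(F_q)\le1$ for partial $q$, and $y(B_q)\le1$ for full $q$.

Its initial value is at most $4U'$. Compute an optimal vertex. If (c) is tight for some client $q$, do the following and solve the LP again.

- If $q$ is partial, make it full. If it is already full, replace $F_q$ by $B_q$ and recompute $\rho_q$ and $B_q$.
- If $F_q$ now meets no member of $\mathcal D$ of radius at most $\rho_q$, delete the members it meets and insert $F_q$ with radius $\rho_q$.

The current $y$ stays feasible and keeps its value. Each round makes a client full or shrinks a set $F_q$, so there are polynomially many rounds.

Consider any set of open copies that meets every final member of $\mathcal D$. A client whose set was inserted with radius $\rho$ has an open copy within distance $3\rho$. This follows by backward induction over the insertions. A set can only be deleted by an intersecting set of radius $\rho'\le\rho/2$, and then $\rho+\rho'+3\rho'\le3\rho$.

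The final set of a full client $q$ was either inserted or met an inserted set of radius at most $\rho_q$. Hence $q$ has an open copy within distance $5\rho_q$.

**The last step.** At the end, no constraint (c) is tight. The constraints (a) define a face of the independence polytope of a laminar matroid. The vertices of this face are integral, and its edges add, delete or swap one element.

Since (b) is a single constraint, $y$ is a vertex of this face or lies on one of its edges. In the second case, move to an endpoint that satisfies (b). This raises at most one coordinate $i_1$ to $1$ and lowers at most one coordinate $i_2$ to $0$. Open the copies of value $1$. There are at most $k$ of them.

Because (c) was strict, none of the sets in (c) contained a coordinate of value $1$ before the move. So, by (b), the full clients together with the partial clients having $i_1\in F_q$ have weight at least $t$. We bound their cost in three cases.

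*Partial clients.* By (12), they cost at most $2U'$.

*Full clients with $i_2\notin B_q$.* If $i_1\in B_q$, then $g_q(y)\ge\ell_{i_1q}^2$. Otherwise $g_q(y)=\rho_q^2$. Either way, the client pays at most $25g_q(y)$ per unit of weight. The total is at most $100U'$.

*Full clients with $i_2\in B_q$.* Let $\sigma$ be the distance from $i_2$ to the nearest open copy. Each such client is served within distance $\ell_{i_2q}+\sigma$, and it satisfies $\sigma\le6\rho_q$. It also has an allowed pair of length more than $\rho_q/2\ge\sigma/12$. Therefore

$$w(\mathbb B(q,\sigma/60))\,\sigma^2\le144U'.$$

Those with $\ell_{i_2q}\le\sigma/120$ all lie in one such ball, so together they cost $O(U)$. The others are served within distance $121\,\ell_{i_2q}$, so they cost $O(U)$ by (12).

Discarding any served weight beyond $t$ completes the proof. ∎
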